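# Nonlinear Lagrange Duality for Feasible Sets with σ-Compact Boundary and the Multiplier Spaces It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the zero duality gap theorem of Wang, Yang and Yang for generalized Lagrangians on a metric space. For every closed feasible set with σ-compact boundary, in particular for every closed feasible set in $\mathbb R^N$, we construct a dual program that attains the primal value for every lower semicontinuous objective with finite optimal value. The perturbation function need not be lower semicontinuous. We then determine which multiplier spaces can close the gap for all such objectives, among Lagrangian formulas that use the objective only through its value and are separately upper semicontinuous in the point and the multiplier. Suppose that the boundary is σ-compact but not compact. A separable metrizable multiplier space works exactly when it is not Menger. A concave formula over some closed convex subset of a Banach space exists exactly when the space is not reflexive. If the boundary is also locally compact, an affine formula over a Banach space exists exactly when the space is not Grothendieck. When the underlying space and the multiplier space are Polish, σ-compactness of the boundary is necessary.

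**Key words:** Nonlinear Lagrangian function, zero duality gap, multiplier space, exact penalty function, Menger space, Grothendieck space

## 1. Introduction

A dual program supplies lower bounds for a constrained minimization problem, and these bounds are sharp when the duality gap is zero. The linear Lagrangian often leaves a gap on nonconvex problems, so many nonlinear substitutes have been studied. Wang, Yang and Yang [15, Theorem 3.1] proved the zero duality gap property for a general class of them on a metric space. They assumed that the objective is uniformly continuous near the feasible set and that the sublevel sets of the constraint function vary upper semicontinuously. Necessary and sufficient conditions are known for broad classes of Lagrangians (see [13, 16], and [2] for an approach through abstract convexity). The central condition is lower semicontinuity of the perturbation function. Dolgopolik [4] expressed the dual value through this function for an axiomatic class of augmented Lagrangians. For the sharp augmented Lagrangian, zero gap with dual attainment is equivalent to calmness (see [11]). These results describe the problems on which a given class of Lagrangians succeeds, and their conditions can fail even for polynomial problems in the plane.

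In this paper we remove such stability conditions and find out exactly what their removal requires of the multipliers. We first localize the hypotheses of [15] by means of a weight. In $\mathbb R^N$ the localized semicontinuity hypothesis holds automatically, and we obtain an explicit Lagrangian, affine in a multiplier from $c_0$, with zero gap and dual attainment whenever the objective is lower semicontinuous, the constraints are continuous and the optimal value is finite. A concave version covers every closed feasible set with σ-compact boundary in a metric space.

Our main results, Theorems 4.1 and 4.2, match these constructions with converses. They concern separately upper semicontinuous formulas $L(x,d)=\Phi(f_0(x),x,d)$ that close the gap for all objectives $f_0$. Multipliers from a closed subset of $\mathbb R^m$ suffice exactly when the feasible set has compact boundary, and these are exactly the feasible sets that the hypotheses of [15] can reach. For noncompact σ-compact boundaries we characterize the separable metrizable multiplier spaces that work and the Banach spaces that allow concave formulas. If the boundary is also locally compact, we do the same for affine formulas. We also show that an upper semicontinuous dual with σ-compact multiplier space cannot close the gap for all convex programs in two variables. An exact penalty theorem and some examples conclude the paper.

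Several ingredients come from earlier work. The use of functions as multipliers is classical (see Tind and Wolsey [14]), although continuous functions of the constraint value alone do not close the gap in general. Our growth factor is in the spirit of Łojasiewicz inequalities on unbounded sets, from which Jiao, Pham and Tuyen [7] obtain exact penalties for semi-algebraic data. The link between upper semicontinuity and compact boundaries is classical (see [3]). The link between σ-compact boundaries and neighborhood bases indexed by $\mathbb N^{\mathbb N}$ appears in Banakh [1] and Lin and Liu [9]. Lemma 4.1 adapts an argument of Hurewicz [6], and the use of well-founded trees is standard in descriptive set theory [8]. To our knowledge, the resulting classification of dual programs is new.

## 2. Generalized Lagrangian Functions and Lagrangian Schemes

Let $(X,\rho)$ be a metric space, and let $X_0\subset X$ be a nonempty closed set with boundary $B$. We study

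$$\text{(P)}\qquad \min\{f_0(x)\mid x\in X_0\}.$$

Throughout, $f_0:X\to\mathbb R$ is lower semicontinuous and $M_P:=\inf_{X_0}f_0$ is finite. A function $L:X\times R\to\mathbb R$ gives the dual program

$$\text{(D)}\qquad \max\{q(d)\mid d\in R\},\qquad q(d):=\inf_{x\in X}L(x,d),$$

with value $M_D:=\sup_R q$. If $L(x,d)\le f_0(x)$ for all $x\in X_0$ and $d\in R$, then weak duality holds:

$$M_D\le\inf_{x\in X}\sup_{d\in R}L(x,d)\le M_P. \tag{1}$$

If in addition $M_P=M_D$, both inequalities are equalities, so $L$ is a generalized Lagrangian in the sense of [15].

A *constraint function* is a continuous $\psi:X\to\mathbb R$ with $X_0=\{\psi\le0\}$. We write $t^+=\max\{t,0\}$ and $\rho(x,\emptyset)=\infty$. The hypotheses of [15], in the form in which they are used there, are the following.

- $(H_1)$ $f_0$ is uniformly continuous on a neighborhood of $X_0$.
- $(H_2)$ $L(\cdot,d)=f_0$ on $X_0$ for every $d$.
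- $(H_3)$ For each $\epsilon>0$ there is an open set $G(\epsilon)\supset X_0$ on which $L(\cdot,d)\ge f_0-\epsilon$ for every $d$.
- $(H_4)$ For each $\gamma>0$ some $d$ satisfies $L(\cdot,d)\ge\gamma\psi$ on $X\setminus X_0$.
- $(H_5)$ Every open set containing $X_0$ contains $\{\psi<\delta\}$ for some $\delta>0$.

We drop $(H_1)$. Given a *weight*, that is, a continuous function $w:X\to[1,\infty)$, we replace the last two hypotheses by:

- $(W_4)$ For each $\gamma>0$ and each nonincreasing $\delta:[1,\infty)\to(0,\infty)$, some $d$ satisfies $L(x,d)\ge\gamma$ whenever $\psi(x)\ge\delta(w(x))$.
- $(W_5)$ For each $r\ge1$, every open set containing $X_0$ contains $\{\psi<\delta,\ w\le r\}$ for some $\delta>0$.

For $w\equiv1$, $(W_4)$ follows from $(H_4)$, and $(W_5)$ is $(H_5)$.

To state converses we must say how a Lagrangian is formed from the objective, since the constant function $L\equiv M_P$ always has zero gap.

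DEFINITION 2.1. Let $R$ be a nonempty topological space. A *scheme* for $X_0$ over $R$ is a function $\Phi:\mathbb R\times X\times R\to\mathbb R$ such that, for every $s>0$,

(i) $\Phi(s,x,d)\le s$ for all $x\in X_0$ and $d\in R$;

(ii) $\Phi(s,x,d)$ is upper semicontinuous in $x$ for fixed $d$, and in $d$ for fixed $x$.

The scheme assigns to $f_0$ the Lagrangian $L(x,d)=\Phi(f_0(x),x,d)$. It is *concave* if $R$ is a closed convex subset of a Banach space and $\Phi$ is concave in $d$. It is *affine* if $R$ is a Banach space and $\Phi$ is affine in $d$.

The constraints enter through the variable $x$. For finitely many continuous constraints $f_i\le0$, the linear Lagrangian, the Lagrangian $\max\{f_0,d_1f_1,\dots,d_mf_m\}$, and the quadratic and sharp augmented Lagrangians all come from schemes.

DEFINITION 2.2. A scheme is *gap-free* if $M_P=M_D$ for every bounded continuous $f_0\ge1$. It is *exact* if $\Phi$ is continuous, $\Phi(s,x,d)=s$ for $x\in X_0$, and for every lower semicontinuous $f_0$ with finite $M_P$ there is $d\in R$ with $q(d)=M_P$.

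Exact schemes are gap-free. We shall construct schemes with the stronger property and rule out schemes with the weaker one.

## 3. Zero Duality Gap

We begin with the localized form of the theorem of [15].

THEOREM 3.1. *If $(H_2)$, $(H_3)$, $(W_4)$ and $(W_5)$ hold, then $M_P=M_D$.*

*Proof.* Let $\epsilon>0$. The set $G=G(\epsilon)\cap\{f_0>M_P-\epsilon\}$ is open and contains $X_0$, and $L\ge M_P-2\epsilon$ on $G\times R$. By $(W_5)$ there are $\delta_1\ge\delta_2\ge\dots>0$ with $\{\psi<\delta_n,\ w\le n\}\subset G$. Put $\delta(r)=\delta_{\lceil r\rceil}$, and take $d$ from $(W_4)$ with $\gamma=1+|M_P|$. Every $x\notin G$ satisfies $\psi(x)\ge\delta(w(x))$, and hence $L(x,d)\ge\gamma$. Thus $q(d)\ge M_P-2\epsilon$. Now let $\epsilon\downarrow0$ and use (1). □

REMARK. The case $w\equiv1$ contains [15, Theorem 3.1], without $(H_1)$. An unbounded weight makes $(W_5)$ much weaker than $(H_5)$, as the next result shows.

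PROPOSITION 3.1. *(a) If all sets $\{w\le r\}$ are compact, then $(W_5)$ holds for every constraint function.*

*(b) If $B$ is locally compact and σ-compact, then $(W_5)$ holds for some $\psi$ and $w$. If $B$ is compact, one can take $w\equiv1$.*

*Proof.* Let $G\supset X_0$ be open and let $r\ge1$.

(a) The function $\psi$ is positive on the compact set $\{w\le r\}\setminus G$, so it has a positive lower bound there.

(b) There is a continuous function $B\to[1,\infty)$ with compact sublevel sets. Extend it to a weight $w$ by Tietze's theorem. If $B$ is compact, take $w\equiv1$. Put $\psi=0$ on $X_0$, and

$$\psi(x)=\min\Big\{1,\ \inf_{z\in B}\big(\rho(x,z)+|w(x)-w(z)|\big)\Big\},\qquad x\notin\operatorname{int}X_0 .$$

The two definitions agree on $B$, so $\psi$ is continuous, and it is positive outside $X_0$. The set $K=\{z\in B\mid w(z)\le r+1\}$ is compact. Hence $G\supset\{\rho(\cdot,K)<\delta\}$ for some $\delta\in(0,1)$. If $x\notin X_0$, $w(x)\le r$ and $\psi(x)<\delta$, then some $z\in B$ satisfies $\rho(x,z)<\delta$ and $w(z)\le r+1$. Thus $x\in G$. □

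We now construct Lagrangians whose duals are attained. Let $c_0$ be the space of null sequences $v=(v_k)_{k\ge1}$ with the supremum norm and the coordinatewise order, and let $c_0^+$ be its nonnegative cone. Define $h(\cdot,v):\mathbb R\to\mathbb R$ by

$$h(t,v)=0\ \ (t\le0),\qquad h(1/k,v)=v_k\ \ (k\ge1),\qquad h(t,v)=v_1\ \ (t\ge1),$$

with linear interpolation on each interval $[1/(k+1),1/k]$. The function $h$ is continuous in $t$, it is linear and nondecreasing in $v$, and $|h(t,v)|\le\|v\|$. Hence it is continuous on $\mathbb R\times c_0$.

LEMMA 3.1. *Let $\omega:(0,\infty)\to[0,\infty)$ be bounded and nondecreasing, with $\omega(t)\to0$ as $t\downarrow0$. Then some $v\in c_0^+$ satisfies $h(t,v)\ge\omega(t)$ for all $t>0$.*

*Proof.* Take $v_1=\sup\omega$ and $v_{k+1}=\omega(1/k)$. This sequence is nonincreasing, so $h(t,v)\ge v_{k+1}\ge\omega(t)$ on $[1/(k+1),1/k]$. For $t\ge1$ the claim follows from the choice of $v_1$. □

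In applications of the lemma, an empty supremum means $0$. The next two proofs use the notation

$$g(x)=\frac{(M_P-f_0(x))^+}{1+|f_0(x)|},\qquad C=1+|M_P|,\qquad G_\epsilon=\{f_0>M_P-\epsilon\}.$$

Each $G_\epsilon$ is open and contains $X_0$. Moreover,

$$0\le g\le C,\qquad g=0\text{ on }X_0,\qquad g<\epsilon\text{ on }G_\epsilon,\qquad f_0+(1+|f_0|)g\ge M_P. \tag{2}$$

THEOREM 3.2. *If $(W_5)$ holds, then*

$$\Phi(s,x,v)=s+(1+|s|)\,w(x)\,h(\psi(x),v) \tag{3}$$

*is an exact affine scheme over $c_0$. The optimal multiplier can be chosen in $c_0^+$.*

*Proof.* Only attainment needs proof. Put $\omega(t)=\sup\{g(x)/w(x)\mid\psi(x)\le t\}$. This function is bounded and nondecreasing. Let $\epsilon\in(0,1)$. By $(W_5)$ there is $\delta>0$ with $\{\psi<\delta,\ w\le C/\epsilon\}\subset G_\epsilon$. By (2), $\omega(t)\le\epsilon$ for $t<\delta$.

Lemma 3.1 therefore gives $v\in c_0^+$ with $w(x)h(\psi(x),v)\ge g(x)$ for $x\notin X_0$. On $X_0$ both sides vanish. Now (2) gives $q(v)\ge M_P$, and (1) gives equality. □

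COROLLARY 3.1. *Let $X\subset\mathbb R^N$ be closed and let $X_0=\{x\in X\mid f_i(x)\le0,\ 1\le i\le m\}$, where $f_1,\dots,f_m$ are continuous. For every lower semicontinuous $f_0$ with finite $M_P$, the Lagrangian*

$$L(x,v)=f_0(x)+(1+|f_0(x)|)(1+\|x\|)\,h\Big(\max_{1\le i\le m}f_i(x),\,v\Big)$$

*satisfies $M_P=\max_{v\in c_0^+}q(v)$.*

*Proof.* Combine Proposition 3.1(a) and Theorem 3.2. □

REMARK. Over $c_0^+$, the Lagrangian given by (3) is an instance of Theorem 3.1. Hypotheses $(H_2)$ and $(H_3)$ are clear. For $(W_4)$, apply Lemma 3.1 to $\omega(t)=\sup\{(\gamma+1)/r\mid r\ge1,\ \delta(r)\le t\}$.

Local compactness can be dropped if we accept a concave scheme.

THEOREM 3.3. *Suppose that $B=\bigcup_{n\ge1}K_n$ with each $K_n$ compact, and let $\rho_n(x)=\min\{1,\rho(x,K_n)\}$. For $v\in c_0^+$, put $P(x,v)=0$ if $x\in X_0$, and*

$$P(x,v)=\inf_{n\ge1}\,n\big[h(\rho_n(x),v)+\rho(x,X_0)\big]\qquad\text{if }x\notin X_0.$$

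*Then*

$$\Phi(s,x,v)=s+(1+|s|)P(x,v) \tag{4}$$

*is an exact concave scheme over $c_0^+$, and it is nondecreasing in $v$.*

*Proof.* The function $P$ is nonnegative, and it is concave and nondecreasing in $v$. We check its continuity at a point $(z,\bar v)$.

If $z\in\operatorname{int}X_0$, then $P$ vanishes near $(z,\bar v)$. If $z\in K_n$, then $0\le P(x,v)\le n[h(\rho_n(x),v)+\rho(x,X_0)]$, and this bound tends to $0$ as $(x,v)\to(z,\bar v)$. If $z\notin X_0$, then near $(z,\bar v)$ the first term of the infimum is bounded and the $n$th term is at least $n\rho(z,X_0)/2$. In this case $P$ is locally a minimum of finitely many continuous functions.

For attainment, put $\omega(t)=\sup\{g(x)/n\mid n\ge1,\ \rho_n(x)\le t\}$, and let $\epsilon>0$. The indices $n>C/\epsilon$ contribute at most $\epsilon$. For each of the finitely many other indices, compactness of $K_n$ gives $\{\rho_n\le t\}\subset G_\epsilon$ for small $t$. Thus $\omega(t)\to0$ as $t\downarrow0$.

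Take $v$ from Lemma 3.1. If $x\notin X_0$, then $\rho_n(x)>0$ and $n\,h(\rho_n(x),v)\ge g(x)$ for every $n$. Hence $P(\cdot,v)\ge g$, and $q(v)=M_P$ by (1) and (2). □

## 4. Multiplier Spaces

The schemes (3) and (4) use a sequence as multiplier. In this section we determine what can replace it.

DEFINITION 4.1. A topological space is *Menger* if, for every sequence of open covers, one can choose finitely many members of each cover so that the chosen sets together cover the space. A Banach space $E$ is *Grothendieck* if every weak\* null sequence in $E^*$ is weakly null.

Every σ-compact space is Menger. Reflexive spaces and $\ell_\infty$ are Grothendieck, and separable Grothendieck spaces are reflexive (see [5]).

Suppose that $R$ is Menger and that, for each $n$, the open sets $U_{n,1}\subset U_{n,2}\subset\cdots$ cover $R$. Split the indices $n$ into infinitely many infinite sets, and apply the definition to each of them. This gives integers $k_n$ such that

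$$\text{every }d\in R\text{ lies in }U_{n,k_n}\text{ for infinitely many }n. \tag{5}$$

We shall use the following test objectives. Given a scheme $\Phi$, write $p(x,d)=\Phi(1,x,d)$. For a nonempty closed set $F$ disjoint from $X_0$ and a number $M>1$, let

$$f_{F,M}(x)=1+(M-1)\frac{\rho(x,F)}{\rho(x,F)+\rho(x,X_0)}.$$

This function is continuous, with values in $[1,M]$. It equals $1$ on $F$ and $M$ on $X_0$. For $f_0=f_{F,M}$ we therefore have

$$M_P=M,\qquad q(d)\le\inf_{y\in F}p(y,d). \tag{6}$$

Definition 2.1 also gives

$$y_j\to z\in X_0\quad\Longrightarrow\quad\limsup_{j}p(y_j,d)\le1\quad\text{for every }d\in R. \tag{7}$$

PROPOSITION 4.1. *Suppose that $B$ is not compact. Let $\Phi$ be a scheme over $R$, and assume one of the following:*

*(a) $R$ is Menger;*

*(b) $\Phi$ is concave and $R$ lies in a reflexive Banach space;*

*(c) $\Phi$ is affine and $R$ is a Grothendieck space.*

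*Then for every $M>1$ there is a continuous $f_0:X\to[1,M]$ with $M_P=M$ and $M_D\le1$.*

*Proof.* Since $B$ is closed and not compact, it contains a sequence $(z_n)$ with no subsequence convergent in $X$. Choose $y_{n,k}\notin X_0$ with $\rho(y_{n,k},z_n)<1/(nk)$, and put

$$U_{n,k}=\{d\in R\mid p(y_{n,j},d)<1+1/n\text{ for some }j\le k\}.$$

For fixed $n$, these sets are open and increase with $k$. By (7) they cover $R$. We claim that (5) holds for suitable $k_n$. In case (a) this was shown above. In the other cases it is enough to find $k_n$ such that $U_{n,k_n}$ contains every $d\in R$ with $\|d\|\le n$.

In case (b), the sets $\{d\in R\setminus U_{n,k}\mid\|d\|\le n\}$ are closed, bounded and convex, hence weakly compact. They decrease with $k$ and have empty intersection. So one of them is empty.

In case (c), fix $n$ and write $p(y_{n,k},d)=a_k+\sigma_k(d)$. The functional $\sigma_k$ is linear and upper semicontinuous, hence continuous. By (7) with $d=0$, there is $k^*$ such that $b_k:=1+1/n-a_k>0$ for $k\ge k^*$. For these $k$, put $\tau_k=\sigma_k/b_k$. Then

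$$p(y_{n,k},d)<1+1/n\quad\Longleftrightarrow\quad\tau_k(d)<1 .$$

By (7), each $d$ satisfies this inequality for all large $k$. Applying this to all real multiples of $d$ shows that $\tau_k(d)\to0$. Thus $(\tau_k)$ is weak\* null, and therefore weakly null. By Mazur's theorem there is $k_n$ such that a convex combination of $\tau_{k^*},\dots,\tau_{k_n}$ has norm less than $1/n$. If $\|d\|\le n$, then $\tau_k(d)<1$ for one of these indices, so $d\in U_{n,k_n}$. This proves the claim.

Let $F=\{y_{n,j}\mid n\ge1,\ j\le k_n\}$. A convergent sequence in $F$ can involve only finitely many $n$, since otherwise $(z_n)$ would have a convergent subsequence. Hence $F$ is closed, and it is disjoint from $X_0$. By (5), $\inf_Fp(\cdot,d)\le1$ for every $d$. The result follows from (6). □

For the converse, call a map $u:R\to c_0$ *cofinal* if for each $v\in c_0$ there is $d\in R$ with $u(d)\ge v$.

LEMMA 4.1. *If $R$ is separable metrizable and not Menger, then there is a continuous cofinal map $u:R\to c_0^+$.*

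*Proof.* Take a sequence of open covers for which the Menger property fails. Pass to countable subcovers, then to finite unions, and then to complements. We obtain closed sets $C_{n,k}$ $(n\ge0,\ k\ge1)$, decreasing in $k$, such that

$$\bigcap_kC_{n,k}=\emptyset\ \text{ for each }n,\qquad\bigcap_nC_{n,k_n}\ne\emptyset\ \text{ for each sequence }(k_n).$$

Fix a metric on $R$ and put $\theta_{n,k}(d)=(1-k\operatorname{dist}(d,C_{n,k}))^+$. For fixed $n$, every point has a neighborhood on which $\theta_{n,k}=0$ for all large $k$. Hence $\theta_n=(\theta_{n,k})_k$ is a continuous map into the unit ball of $c_0$, and $A=\sum_k\theta_{0,k}$ is a continuous real function. So

$$u(d)=A(d)\sum_{n\ge1}2^{-n}\theta_n(d)$$

is a continuous map into $c_0^+$.

Given $v\in c_0$, choose a positive integer $k_0\ge2\|v\|$. For $n\ge1$, choose $k_n$ so that $v_k\le k_02^{-n-1}$ for $k>k_n$. Take $d\in\bigcap_{n\ge0}C_{n,k_n}$. Then $\theta_{n,k}(d)=1$ for $k\le k_n$, and in particular $A(d)\ge k_0$. If $v_k>0$, there is $n\ge1$ with $k_02^{-n-1}<v_k\le k_02^{-n}$. For this $n$ we have $k\le k_n$, so $u(d)_k\ge k_02^{-n}\ge v_k$. □

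LEMMA 4.2. *If a Banach space $E$ is not Grothendieck, then there is a bounded linear cofinal map $u:E\to c_0$.*

*Proof.* Take a weak\* null sequence $(\varphi_k)$ in $E^*$ that is not weakly null. After passing to a subsequence, there is $\xi\in E^{**}$ with $\xi(\varphi_k)\ge1$ for all $k$. The map $u(d)=(\varphi_k(d))_k$ is bounded by the uniform boundedness principle.

We claim that each $v\in c_0$ lies in the closure of the convex set

$$D_v=\{u(d)-v'\mid\|d\|\le\|\xi\|\,\|v\|,\ v'\in c_0^+\}.$$

Otherwise some $\lambda\in\ell_1$ satisfies $\langle\lambda,v\rangle>\sup_{D_v}\langle\lambda,\cdot\rangle$. Finiteness of the supremum forces $\lambda\ge0$. But then

$$\sup_{D_v}\langle\lambda,\cdot\rangle=\|v\|\,\|\xi\|\,\Big\|\sum_k\lambda_k\varphi_k\Big\|\ge\|v\|\sum_k\lambda_k\ge\langle\lambda,v\rangle,$$

a contradiction.

Start with $v^0=v$. By the claim, we can choose successively $d^j$ with $\|d^j\|\le\|\xi\|\,\|v^j\|$ such that $v^{j+1}:=(v^j-u(d^j))^+$ has norm at most $\|v^j\|/2$. The series $d=\sum_jd^j$ converges. Summing the inequalities $u(d^j)\ge v^j-v^{j+1}$ gives $u(d)\ge v$. □

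THEOREM 4.1. *Suppose that $B$ is σ-compact but not compact. Let $R$ be a separable metrizable space and $E$ a Banach space.*

*(a) A gap-free scheme over $R$ exists if and only if $R$ is not Menger.*

*(b) A gap-free concave scheme over some closed convex subset of $E$ exists if and only if $E$ is not reflexive.*

*(c) If $B$ is also locally compact, a gap-free affine scheme over $E$ exists if and only if $E$ is not Grothendieck.*

*In each case, if such a scheme exists, it can be chosen exact.*

*Proof.* Necessity follows from Proposition 4.1. For sufficiency, recall that (3) and (4) are exact and nondecreasing in $v$. They therefore remain exact when we substitute $v=u(d)$, where $u$ is continuous and cofinal, with values in $c_0^+$ in the case of (4).

For (a), use (4) and Lemma 4.1. For (c), use (3), Proposition 3.1(b) and Lemma 4.2.

For (b), the Eberlein–Šmulian theorem gives a closed separable nonreflexive subspace $E_0\subset E$. This subspace is not Grothendieck, so Lemma 4.2 gives a bounded linear cofinal map $u:E_0\to c_0$. Its restriction to the closed convex cone $\{d\in E_0\mid u(d)\ge0\}$ is still cofinal. Substituting it in (4) gives an exact concave scheme. □

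COROLLARY 4.1. *For every metric space $X$, the following are equivalent:*

*(i) $B$ is compact;*

*(ii) $(H_5)$ holds for some constraint function;*

*(iii) there is a gap-free scheme over $\mathbb R_+$;*

*(iv) there is a gap-free scheme over some Menger space.*

*Proof.* Proposition 3.1(b) gives (i)⇒(ii). Theorem 3.1, applied with $w\equiv1$ to $\Phi(s,x,d)=s+d\,\psi(x)^+$, gives (ii)⇒(iii). The implication (iii)⇒(iv) is clear, and Proposition 4.1 gives (iv)⇒(i). □

We next show that the assumptions on $B$ in Section 3 are sharp. We use two facts from descriptive set theory.

First, a Polish space that is not σ-compact contains a closed subset homeomorphic to $\mathbb N^{\mathbb N}$ [8, Theorem 7.10].

Second, let $S$ be the set of finite sequences of positive integers. A *tree* is a subset of $S$ closed under initial segments. It is *well-founded* if it has no infinite branch. The trees form a compact subset of $\{0,1\}^S$, and the set of well-founded trees is not analytic [8, Section 27.A].

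THEOREM 4.2. *Let $X$ be complete and separable.*

*(a) A gap-free affine scheme over some separable Banach space exists if and only if $B$ is locally compact.*

*(b) A gap-free scheme over some Polish space exists if and only if $B$ is σ-compact.*

*Proof.* A locally compact separable metric space is σ-compact. So sufficiency follows from Proposition 3.1(b) and Theorems 3.2 and 3.3. We prove necessity.

(a) Suppose that $B$ is not locally compact at $z$, and let $\Phi$ be an affine scheme over a separable Banach space $E$. Write $p(x,d)=a(x)+\sigma_x(d)$ with $\sigma_x\in E^*$. The set $V=\{a<2\}$ is open and contains $X_0$. For $x\in V$ put $\tau_x=\sigma_x/(2-a(x))$, so that $p(x,d)<2$ if and only if $\tau_x(d)<1$.

As in Proposition 4.1, (7) shows that $\tau_{x_j}\to0$ weak\* whenever points $x_j\in V$ converge to a point of $X_0$. Hence $\|\tau_x\|$ is bounded on some open ball $V'\subset V$ centered at $z$. Indeed, otherwise a sequence $x_j\to z$ would contradict the uniform boundedness principle.

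Choose a sequence $z_n\in B\cap V'$ with no convergent subsequence, and a dense sequence $(d_i)$ in $E$. Since $z_n$ is a limit of points outside $X_0$, there are $y_n\in V'\setminus X_0$ with

$$\rho(y_n,z_n)<1/n,\qquad|\tau_{y_n}(d_i)|<1/n\quad(i\le n).$$

The sequence $(\tau_{y_n})$ is bounded, so $\tau_{y_n}(d)\to0$ for every $d\in E$. The set $F=\{y_n\mid n\ge1\}$ is closed, and $\inf_Fp(\cdot,d)<2$ for every $d$. By (6), the objective $f_{F,3}$ has a positive gap.

(b) Suppose that $B$ is not σ-compact and that $\Phi$ is a gap-free scheme over a Polish space $R$. Let $\pi$ be a homeomorphism of $\mathbb N^{\mathbb N}$ onto a closed subset of $B$. Fix a bijection $\nu:S\to\mathbb N$. For $s\in S$, let $\bar s\in\mathbb N^{\mathbb N}$ be $s$ followed by ones, and choose $y_s\notin X_0$ with $\rho(y_s,\pi(\bar s))<1/\nu(s)$. We claim that, for every tree $T$,

$$T\text{ is well-founded}\iff\text{some }d\in R\text{ satisfies }p(y_s,d)\ge2\text{ for all }s\in T. \tag{8}$$

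If $T$ has an infinite branch $\alpha$, then $y_{\alpha|n}\to\pi(\alpha)\in X_0$, where $\alpha|n$ is the initial segment of length $n$. By (7), no such $d$ exists.

Conversely, let $T$ be nonempty and well-founded, and put $F=\{y_s\mid s\in T\}$. Suppose that $F$ is not closed. Then there are distinct $s_j\in T$ for which $y_{s_j}$ converges. Hence $\pi(\bar s_j)$ converges, and so $\bar s_j$ converges to some $\alpha\in\mathbb N^{\mathbb N}$. Fix $n$. For large $j$, either $s_j$ extends $\alpha|n$ or it is an initial segment of $\alpha|n$. The second case occurs only finitely often, so $\alpha|n\in T$. This makes $\alpha$ a branch of $T$, which is impossible.

Thus $F$ is closed. Since $\Phi$ is gap-free, the objective $f_{F,3}$ has a multiplier $d$ with $q(d)\ge2$. By (6), this proves (8).

The pairs $(T,d)$ with $p(y_s,d)\ge2$ for all $s\in T$ form a closed subset of a Polish space. By (8), its projection is the set of well-founded trees. That set is then analytic, a contradiction. □

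So far the feasible set has been fixed, and the test objectives have not been required to be convex. If a dual must also handle varying constraints, σ-compact multiplier spaces fail already for convex programs. The next result does not require the dual to come from a scheme.

THEOREM 4.3. *Let $f_0(x)=1+|x_2|$ on $\mathbb R^2$. Let $\mathcal C$ be the set of convex $1$-Lipschitz functions $\psi$ on $\mathbb R^2$ with $\{\psi\le0\}\ne\emptyset$, with the topology of uniform convergence. Write $M_P(\psi)=\inf\{f_0(x)\mid\psi(x)\le0\}$. Suppose that $R$ is Menger and that $q:\mathcal C\times R\to[-\infty,\infty)$ is upper semicontinuous, with $q(\psi,d)\le M_P(\psi)$ everywhere. Then some $\psi\in\mathcal C$ satisfies*

$$M_P(\psi)=2,\qquad\sup_{d\in R}q(\psi,d)\le1.$$

*Proof.* For $a$ in the compact space $Q=[0,1]^{\mathbb N}$, put

$$\psi_a(x)=\max\Big\{-x_1,\ -x_2,\ \sum_{n\ge1}2^{-n-2}a_1\cdots a_n\Big(1-x_2-\frac{x_1}{n}\Big)^+\Big\}.$$

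This function is convex and $1$-Lipschitz, and $\psi_a(0,1)=0$. So $\psi_a\in\mathcal C$.

Let $\mu=\max\{-x_1,-x_2\}$. Where $\mu\ge1/2$, the series is at most $(1+2\mu)/4\le\mu$, so $\psi_a$ does not depend on $a$. Where $\mu\le1/2$, each positive part is at most $2$. Hence $a\mapsto\psi_a$ is continuous from $Q$ to $\mathcal C$.

If all $a_n>0$, every feasible point satisfies $x_2\ge1-x_1/n$ for all $n$, and so $M_P(\psi_a)=2$. If $a_n=0$ for some $n$, then $(n,0)$ is feasible and $M_P(\psi_a)=1$.

The set $Z_n=\{(a,d)\mid q(\psi_a,d)\ge1+1/n\}$ is closed. Put

$$U_{n,k}=\{d\in R\mid(a,d)\notin Z_n\text{ for all }a\in Q\text{ with }a_n\le1/k\}.$$

These sets increase with $k$. They are open, because projection along a compact factor is a closed map. For fixed $d$, the section $\{a\mid(a,d)\in Z_n\}$ is compact, and $a_n>0$ on it by weak duality. Hence the sets $U_{n,k}$ cover $R$ for each $n$.

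Choose $k_n$ as in (5) and let $a=(1/k_n)_n$. Then $M_P(\psi_a)=2$, while each $d$ satisfies $q(\psi_a,d)<1+1/n$ for infinitely many $n$. □

REMARK. The dual function of Corollary 3.1 is upper semicontinuous on $\mathcal C\times c_0^+$ and has no gap, so the Menger assumption cannot be omitted. Theorem 4.3 does not conflict with the known exact duals based on facial reduction. The dual of Ramana [12] concerns semidefinite programs, and that of Liu and Pataki [10] uses a cone that is in general not closed.

## 5. Penalty Function Methods

The penalty method of [15] uses a sequence of multipliers. With the scheme (3), one multiplier serves for every accuracy. Let $e=(1/k)_{k\ge1}$, so that $h(t,e)=\min\{t^+,1\}$.

THEOREM 5.1. *Assume $(W_5)$, and let $L$ be given by (3). Let $v^*\in c_0^+$ satisfy $q(v^*)=M_P$, and let $v\in c_0$ satisfy $v\ge2v^*+e$. If $0\le\epsilon<1$ and $L(x,v)\le q(v)+\epsilon$, then*

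$$|f_0(x)-M_P|+\psi(x)^+\le\epsilon .$$

*Consequently, the minimizers of $L(\cdot,v)$ on $X$ are exactly the optimal solutions of (P), and every cluster point of a minimizing sequence of $L(\cdot,v)$ solves (P).*

*Proof.* We have $L(x,v^*)\ge\max\{f_0(x),M_P\}$, so $L(x,v^*)-f_0(x)\ge(M_P-f_0(x))^+$. Since $h$ is linear and nondecreasing in the multiplier,

$$\begin{aligned}L(x,v)&\ge f_0(x)+2(M_P-f_0(x))^++\min\{\psi(x)^+,1\}\\&=M_P+|f_0(x)-M_P|+\min\{\psi(x)^+,1\}.\end{aligned}$$

Together with (1), this gives $q(v)=M_P$ and the stated estimate. The remaining claims follow because $L(\cdot,v)=f_0$ on $X_0$, $\psi$ is continuous and $f_0$ is lower semicontinuous. □

REMARK. This is an existence result, and $v^*$ depends on $f_0$. Countable spaces are Menger. So by Proposition 4.1, when $B$ is not compact, no sequence of multipliers fixed in advance gives dual values converging to $M_P$ for all objectives.

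## 6. Examples

1) Let $X=\mathbb R^2$, $\psi(x)=|x_1|$ and $f_0(x)=1+(1-x_1x_2)^2$. Then $M_P=2$, while $f_0(t,1/t)=1$ for all $t>0$. So the perturbation function $\delta\mapsto\inf\{f_0(x)\mid\psi(x)\le\delta\}$ is not lower semicontinuous at $0$. The Lagrangian $\max\{f_0,d\psi\}$ has $M_D=1$. Every Lagrangian $f_0+\varphi(\psi)$, with $\varphi$ continuous and $\varphi(0)=0$, has infimum at most $1$. In contrast,

$$2-f_0(x)\le\min\{2|x_1x_2|,1\}\le(1+f_0(x))(1+\|x\|)\min\{|x_1|,1\}.$$

Thus the Lagrangian of Corollary 3.1 satisfies $q(e)=2$.

2) Let $X_0$ be a closed half-plane in $\mathbb R^2$. Theorem 4.1 gives the following conclusions.

- There are exact affine schemes over $c_0$, $\ell_1$, $L^1[0,1]$ and $C[0,1]$.
- There is no gap-free affine scheme over $\ell_\infty$, but there is an exact concave scheme over a closed convex cone in $\ell_\infty$.
- There is no gap-free concave scheme over any closed convex subset of $\ell_2$. There is nevertheless an exact scheme over $\ell_2$, since this space contains a closed copy of the non-Menger space $\mathbb N^{\mathbb N}$.
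- There is no gap-free scheme over any closed or open subset of $\mathbb R^m$.

3) Let $X=\ell_2$, and let $X_0$ be the union of the segments joining $0$ to the standard basis vectors. Then $B=X_0$ is σ-compact but not locally compact at $0$. There is an exact concave scheme over $c_0^+$, but no gap-free affine scheme over a separable Banach space.

4) Let $X_0$ be the closed unit ball of $X=\ell_2$. Its boundary is not σ-compact, so no Polish multiplier space carries a gap-free scheme.
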